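# Sums of contraction type vector fields on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity and forward–backward methods for variational inclusions on a Hadamard manifold are often analyzed under the assumption that the forward step $x\mapsto\exp_x(-\lambda M(x))$ is a contraction. We ask whether the vector fields that satisfy this assumption on the whole manifold, for small $\lambda$, are closed under addition, as they are in Hilbert space. When the curvature is negatively pinched and has bounded covariant derivative, we characterize these fields, and the answer is yes. On a symmetric Hadamard manifold the answer is yes exactly when the manifold is flat or has rank one. On symmetric manifolds of any rank, a sum is still of contraction type if the contractions defining its summands stay a bounded distance apart. As an application, the gradient and proximal gradient maps of the Karcher mean problem on a symmetric Hadamard manifold with curvature at least $-1$ are global contractions. The step size is independent of the initial point and of the dimension, and has the optimal order in the diameter of the data.

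**MSC:** 47H05; 47H09; 47J25; 53C20; 53C35

**Keywords:** Viscosity method; Variational inclusion; Forward step; Contraction; Karcher mean; Symmetric space; Hadamard manifold

## 1 Introduction

For an operator $M$ and a set-valued monotone operator $F$ on a Hilbert space, the variational inclusion problem is

$$\text{Find } x \text{ such that } 0\in M(x)+F(x). \tag{1}$$

The forward–backward method solves (1) by alternating $I-\lambda M$ with the resolvent $J^F_\lambda$. The map $I-\lambda M$ is a contraction for small $\lambda>0$ exactly when $M$ is Lipschitz and strongly monotone, a fact going back to Zarantonello [17]. Both properties pass to sums, so they can be checked term by term.

Al-Homidan et al. [2] studied (1) on a Hadamard manifold $\mathbb M$, where the forward step is

$$S_\lambda(x)=S^M_\lambda(x)=\exp_x(-\lambda M(x)).$$

Filali et al. [8] combined this step with Moudafi's viscosity method [14]. For a nonexpansive map $T$ and a $\phi$-contraction $f$, their scheme is

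$$v_n=J^F_\lambda(S_\lambda(u_n)),\qquad u_{n+1}=\exp_{f(u_n)}\big((1-\alpha_n)\exp^{-1}_{f(u_n)}T(v_n)\big). \tag{2}$$

With $\Omega=\operatorname{Fix}(T)\cap(M+F)^{-1}(0)$, it is designed for the hierarchical problem

$$\text{Find } x^\star\in\Omega \text{ such that } \langle\exp^{-1}_{x^\star}f(x^\star),\exp^{-1}_{x^\star}x\rangle\le0,\quad\forall x\in\Omega. \tag{3}$$

Both papers rely on the contraction type assumption

$$d(S_\lambda(x),S_\lambda(y))\le(1-\eta)\,d(x,y). \tag{4}$$

In [8], (4) is required for every $\lambda>0$. This is impossible with a single $\eta>0$, as one sees by letting $\lambda\to0$, and the example there verifies (4) for $\lambda\le1$ with $\eta=\lambda$. We therefore consider the class $\mathcal C$ of vector fields that satisfy (4) on all of $\mathbb M$ for some $\lambda>0$ and $\eta>0$. These are the positive multiples of the fields $-\exp_x^{-1}f(x)$ with $f$ a contraction. Thus one class supplies both the field $M$ in (1) and, for contractions $f$, the upper-level field in (3).

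Little is known about (4) in curved spaces. Foglia and Colao [9] observed that convexity does not make a gradient step nonexpansive in the hyperbolic plane. Ghirardelli et al. [10] gave sufficient conditions for nonexpansiveness, for bounded fields in constant curvature. Murari et al. [15] built nonexpansive gradient steps from Busemann functions. Every member of $\mathcal C$ is unbounded, and these works do not decide the following question.

*Is $\mathcal C$ closed under addition?*

It is already nontrivial for the Karcher field $-\sum_i w_i\exp_x^{-1}a_i$, whose summands come from constant maps. The constant-step analyses known to us [1, 6, 13] use a bound for its derivative on a region containing the iterates. In negative curvature that bound tends to infinity as the initial point moves away from the data.

We obtain three results.

- If the curvature is negatively pinched and $\nabla R$ is bounded, then $\mathcal C$ consists of the locally Lipschitz, strongly monotone fields that are a Lipschitz multiple of the radial field up to an exponentially small error (Theorem 1). Hence $\mathcal C$ is closed under addition.
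- On every nonflat symmetric Hadamard manifold of rank at least two, there are two smooth gradient fields in $\mathcal C$ whose sum has no Lipschitz forward step at all (Theorem 2).
- On every symmetric Hadamard manifold, sums remain in $\mathcal C$ when the underlying contractions are a bounded distance apart, with an explicit step size (Theorem 3).

Section 2 collects the tools and Sect. 3 proves these theorems. Consequences for (2) and (3) are drawn in Sect. 4. Section 5 treats the Karcher mean with a nonsmooth penalty, and Sect. 6 shows by an example that the step size has the right order.

## 2 Preliminaries

Throughout, $\mathbb M$ is a finite dimensional Hadamard manifold with curvature tensor $R$ and sectional curvature $\sec$. Weights $w_1,\dots,w_N$ are positive and sum to $1$. We use the following standard facts [4, 16].

**(F1)** The distance between two geodesics is a convex function of the parameter, $\exp_x^{-1}$ is $1$-Lipschitz, and $\nabla^2\frac12d^2(\cdot,y)\ge I$.

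**(F2)** The norm of a Jacobi field $J$ is convex. If $J(0)=0$, then $|J(t)|\ge t|J'(0)|$.

**(F3)** Let $\sec\le-1$. If $J$ is a normal Jacobi field along a unit speed geodesic and $J(0)=0$, then $|J(t)|/\sinh t$ is nondecreasing. For unit vectors $p,q\in T_x\mathbb M$ and $s,t\ge0$,

$$\cosh d(\exp_x sp,\exp_x tq)\ge\cosh(s-t)+\tfrac12\sinh s\,\sinh t\,|p-q|^2 .$$

**(F4)** The resolvent $J_\lambda^F(x)=\{y:x\in\exp_y\lambda F(y)\}$ of a monotone field $F$ is single-valued and nonexpansive on its domain [12].

**Definition 1** A vector field $M$ is *strongly monotone* with modulus $m>0$ if

$$\langle M(x),\exp_x^{-1}y\rangle+\langle M(y),\exp_y^{-1}x\rangle\le-m\,d^2(x,y),\quad\forall x,y\in\mathbb M.$$

At points of differentiability this gives $\langle\nabla_vM,v\rangle\ge m|v|^2$.

**Lemma 1** *If $S_\mu$ is a $(1-\eta)$-contraction, then $S_\lambda$ is a $(1-\eta\lambda/\mu)$-contraction for $0<\lambda\le\mu$. Moreover, $M$ is locally Lipschitz and strongly monotone with modulus $\eta/\mu$.*

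*Proof* The first claim follows from (F1). Differentiating it at $\lambda=0$ gives strong monotonicity. Finally, $M(x)=-\mu^{-1}\exp_x^{-1}S_\mu(x)$. □

Let $M$ be locally Lipschitz and differentiable at $x$. Then $dS_\lambda(v)=J(\lambda)$, where $J$ is the Jacobi field along $t\mapsto\exp_x(-tM(x))$ with

$$J(0)=v,\qquad J'(0)=-\nabla_vM. \tag{5}$$

This is also the starting point of [10]. By the theorems of Rademacher and Fubini, $S_\lambda$ is $q$-Lipschitz if and only if $\|dS_\lambda\|\le q$ almost everywhere.

**Lemma 2** *Let $R$ and $\nabla R$ be bounded. For $j=0,1$, let $J_j$ be the Jacobi field along $t\mapsto\exp_x(tp_j)$ with $J_j(0)=v$ and $J_j'(0)=q_j$, where $|v|\le1$ and $|p_j|\le P$. Then*

$$\big||J_0(1)|-|J_1(1)|\big|\le e^{C(1+P)}\big((1+|q_0|)|p_0-p_1|+|q_0-q_1|\big),$$

*where $C$ depends only on $\mathbb M$.*

*Proof* Put $\gamma_s(t)=\exp_x\big(t((1-s)p_0+sp_1)\big)$. Transport one orthonormal frame at $x$ along each $\gamma_s$ to obtain frames $E_\alpha$. The Jacobi equation becomes $y''=-\mathcal R_s(t)y$ with $\|\mathcal R_s\|\le CP^2$. Using the norm $(1+P)|y|+|y'|$, we see that its propagator on $[0,1]$ is bounded by $e^{C(1+P)}$.

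The field $\partial_s\gamma$ is a Jacobi field with initial data $(0,p_1-p_0)$. Hence $\partial_s\gamma$ and $\nabla_s\partial_t\gamma=\nabla_t\partial_s\gamma$ are bounded by $e^{C(1+P)}|p_0-p_1|$. After enlarging $C$, so is $\nabla_sE_\alpha$, because it vanishes at $t=0$ and $\nabla_t\nabla_sE_\alpha=R(\partial_t\gamma,\partial_s\gamma)E_\alpha$. Differentiating the entries $\langle R(E_\alpha,\partial_t\gamma)\partial_t\gamma,E_\beta\rangle$ in $s$ now gives $\|\mathcal R_0-\mathcal R_1\|\le e^{C(1+P)}|p_0-p_1|$. Variation of constants finishes the proof. □

Next let $\mathbb M$ be symmetric, possibly with a Euclidean factor; see [11]. Its *rank* is the largest dimension of a totally geodesic flat. At each $x$ there is a Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$, in which $\mathfrak p=T_x\mathbb M$, $\exp_xu=e^u\cdot x$, and the Euclidean factor is central. The metric extends to an inner product on $\mathfrak g$ with $\mathfrak k\perp\mathfrak p$, invariant under the isotropy group. For $u\in\mathfrak p$, the operator $D=\operatorname{ad}u$ is symmetric and interchanges $\mathfrak k$ and $\mathfrak p$, and $R(v,u)u=-D^2v$. In a parallel frame, the Jacobi fields along $\exp_x(tu)$ are therefore

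$$J(t)=\cosh(tD)J(0)+\frac{\sinh tD}{D}J'(0). \tag{6}$$

If $\sec\ge-1$, then $\|\operatorname{ad}u\|\le|u|$, and

$$\|e^{\operatorname{ad}u}e^{-\operatorname{ad}u'}\|\le e^{d(\exp_xu,\,\exp_xu')}. \tag{7}$$

Indeed, the transpose of the operator in (7) is $\operatorname{Ad}g$ with $g=e^{-u'}e^u$. In the polar decomposition $g=e^w\kappa$, the operator $\operatorname{Ad}\kappa$ is orthogonal, and $|w|=d(x,gx)=d(\exp_xu',\exp_xu)$.

The next lemma shows that a bound like (7) survives averaging. It combines the three-lines argument behind the Cordes inequality with the cocycle equation of Araki's perturbation theory [3].

**Lemma 3** *Let $D_1,\dots,D_N$ be symmetric operators on a Euclidean space with $\|e^{D_i}e^{-D_j}\|\le e^\Lambda$ for all $i,j$, where $\Lambda\ge1$. Put $D=\sum_iw_iD_i$. Then*

$$\|e^{tD}e^{-tD_j}\|\le e^{9\Lambda|t|}\quad\text{for real } |t|\le\frac1{2\Lambda}.$$

*Proof* The norm of the entire function $c(z)=e^{zD_i}e^{-zD_j}$ depends only on $\operatorname{Re}z$. It equals $1$ at $z=0$, and it is at most $e^\Lambda$ at $z=1$ and, by transposition, at $z=-1$. The three-lines theorem gives $\|c(z)\|\le e^{\Lambda|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1$. The same bound holds for $c(z)^{-1}$.

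For $|t|\le1/(2\Lambda)$, Cauchy's estimate on the disc of radius $1/(2\Lambda)$ about $t$ gives $\|c'(t)\|\le2e\Lambda$. Hence

$$\|e^{tD_j}(D_i-D_j)e^{-tD_j}\|=\|c(t)^{-1}c'(t)\|\le2e^{3/2}\Lambda\le9\Lambda .$$

Averaging over $i$ gives the same bound with $D$ in place of $D_i$. Since $b(t)=e^{tD}e^{-tD_j}$ solves $b'=b\,e^{tD_j}(D-D_j)e^{-tD_j}$, Gronwall's inequality applies. □

## 3 Main results

We begin with negative curvature. Fix any $o\in\mathbb M$, and put $\rho=d(\cdot,o)$ and $\mathbf n=\nabla\rho$.

**Theorem 1** *Let $\sec\le-1$, and let $R$ and $\nabla R$ be bounded. A vector field $M$ belongs to $\mathcal C$ if and only if*

(a) *$M$ is locally Lipschitz and strongly monotone, and*

(b) *there are a Lipschitz function $a:\mathbb M\to\mathbb R$ and constants $C,c>0$ such that $W=M-a\mathbf n$ satisfies $|W|+\|\nabla W\|\le Ce^{-c\rho}$ almost everywhere on $\{\rho\ge1\}$.*

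*Proof* Steps 1 and 2 prove necessity, and Steps 3 and 4 prove sufficiency. The letter $C$ denotes constants independent of $x$ and $\lambda$.

*Step 1. If $M\in\mathcal C$, its direction is exponentially close to $\mathbf n$.*

Condition (a) is Lemma 1. After multiplying $M$ by a constant, we may assume that $S=S_1$ is a $(1-\delta)$-contraction, with $0<\delta\le1$. The function $a=|M|=d(\cdot,S(\cdot))$ is $2$-Lipschitz, and

$$d(S(x),o)\le(1-\delta)\rho+C,\qquad\delta\rho-C\le a\le2\rho+C .$$

For large $\rho$ put $\mathbf e=M/a$. Since $S(x)=\exp_x(-a\mathbf e)$ and $o=\exp_x(-\rho\mathbf n)$, (F3) gives

$$|\mathbf e-\mathbf n|^2\le\frac{2\cosh d(S(x),o)}{\sinh\rho\,\sinh a}\le Ce^{-2\delta\rho}. \tag{8}$$

*Step 2. The derivative of $\mathbf e-\mathbf n$ is exponentially small.*

The argument resembles the proof of Hölder continuity of stable distributions; see Brin's appendix to [5]. Let $M$ be differentiable at $x$, with $\rho(x)$ large, and let $|v|=1$. Let $J_{\mathbf e}$ be the Jacobi field along $\exp_x(-t\mathbf e)$ with initial data $(v,-\nabla_v\mathbf e)$.

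The tangential part of $J_{\mathbf e}$ is constant, since $\nabla_v\mathbf e\perp\mathbf e$. Its normal part at $t=a$ is the normal part of $dS(v)$, so it has norm at most $1$. By (F2), $|J_{\mathbf e}|\le2$ on $[0,a]$. Subtracting the Jacobi field with data $(v,0)$ and applying (F2) at $t=1$, we also get $|\nabla_v\mathbf e|\le C$. Likewise, the Jacobi field $J_{\mathbf n}$ along $\exp_x(-t\mathbf n)$ with data $(v,-\nabla_v\mathbf n)$ satisfies $|J_{\mathbf n}|\le2$ on $[0,\rho]$.

Let $\tilde J$ be the Jacobi field along $\exp_x(-t\mathbf n)$ with data $(v,-\nabla_v\mathbf e)$. By Lemma 2 and (8), there is $C_1>0$ such that

$$|\tilde J(t)|\le2+Ce^{C_1t-\delta\rho},\quad 0\le t\le a .$$

Take $t=\varepsilon\rho$ with $\varepsilon=\delta/(C_1+2)$. Then $t\le\min\{a,\rho\}$ for large $\rho$, and $|\tilde J(t)-J_{\mathbf n}(t)|\le C$.

The field $\tilde J-J_{\mathbf n}$ vanishes at $0$ and has initial derivative $\xi=\nabla_v\mathbf n-\nabla_v\mathbf e$. By (F3), the part of $\xi$ normal to $\mathbf n$ has norm at most $C/\sinh(\varepsilon\rho)$. Moreover,

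$$|\langle\xi,\mathbf n\rangle|=|\langle\nabla_v\mathbf e,\mathbf e-\mathbf n\rangle|\le Ce^{-\delta\rho}.$$

Thus $\|\nabla\mathbf e-\nabla\mathbf n\|\le Ce^{-\varepsilon\rho}$. Since $W=a(\mathbf e-\mathbf n)$, condition (b) holds for large $\rho$ with $c=\varepsilon/2$. On the remaining compact annulus it follows from (a).

*Step 3. Under (a) and (b), the step of $a\mathbf n$ contracts far from $o$.*

Let $m$ be the modulus of $M$ and $\ell$ the Lipschitz constant of $a$. Almost everywhere on $\{\rho\ge1\}$ we have

$$m\rho-C\le a\le C\rho,\qquad da(\mathbf n)=\langle\nabla_{\mathbf n}(M-W),\mathbf n\rangle\ge m-Ce^{-c\rho}.$$

Choose $\rho_0\ge1$ so that $da(\mathbf n)\ge m/2$ and $a\ge a_0:=2\ell^2/m+m/2$ almost everywhere on $\{\rho\ge\rho_0\}$.

For small $\lambda$, the map $G=\exp(-\lambda a\mathbf n)$ moves each point of this region along its ray to the radius $\rho-\lambda a>0$. Write a unit vector as $v=v_1\mathbf n+v_\perp$. By (F3),

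$$|dG(v)|^2\le(v_1-\lambda\,da(v))^2+e^{-2\lambda a}|v_\perp|^2 .$$

Here

$$v_1\,da(v)\ge\frac m2v_1^2-\ell|v_1||v_\perp|\ge\frac m4v_1^2-\frac{\ell^2}m|v_\perp|^2,$$

and $e^{-2\lambda a}\le1-\lambda a_0$ when $2\lambda a_0\le1$. Hence $|dG(v)|^2\le1-\lambda m/2+\lambda^2\ell^2$. For small $\lambda$ this gives $\|dG\|\le1-\lambda m/8$.

*Step 4. The step of $M$ contracts everywhere.*

Apply Lemma 2 with

$$p_0=-\lambda a\mathbf n,\quad p_1=-\lambda M,\quad q_0=-\lambda\nabla_v(a\mathbf n),\quad q_1=-\lambda\nabla_vM .$$

Bounded curvature gives $\|\nabla\mathbf n\|\le C$ for $\rho\ge1$, so $P$ and $|q_0|$ are at most $C\lambda\rho$. Therefore

$$|dS_\lambda(v)|\le|dG(v)|+C\lambda e^{C\lambda\rho-c\rho}\le|dG(v)|+C\lambda e^{-c\rho/2}$$

for all $\lambda$ below a threshold independent of $\rho_0$. After enlarging $\rho_0$, we obtain $\|dS_\lambda\|\le1-\lambda m/16$ almost everywhere on $\{\rho\ge\rho_0\}$.

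On $\{\rho\le\rho_0\}$, both $M$ and $\nabla M$ are essentially bounded. By (5), in a parallel frame, $dS_\lambda(v)=v-\lambda\nabla_vM+O(\lambda^2)$ uniformly. So $|dS_\lambda(v)|^2\le1-2m\lambda+O(\lambda^2)$ there. Hence $S_\lambda$ is a contraction for small $\lambda$. □

The next theorem shows that neither the strictness of the contraction nor the negativity of the curvature can simply be dropped.

**Theorem 2** *Let $\mathbb M$ be a nonflat symmetric Hadamard manifold. There are $o\in\mathbb M$ and a smooth convex function $Z_2$ with the following properties, where $Z_1=\frac12d^2(\cdot,o)$.*

(i) *$S_1^{\nabla Z_1}$ is constant and $S_1^{\nabla Z_2}$ is nonexpansive. If the rank is at least two, then $S_1^{\nabla Z_2}$ is a $\frac12$-contraction.*

(ii) *There is no $\lambda>0$ for which $S_\lambda^{\nabla(Z_1+Z_2)}$ is Lipschitz.*

*Proof* A restricted root $\alpha$ determines a subalgebra $\mathfrak{sl}_2(\mathbb R)$, and with it a totally geodesic plane $\mathbb H^2$. We rescale the metric so that this plane has curvature $-1$. If the rank is at least two, then $\ker\alpha\neq0$ commutes with the subalgebra, and we obtain a totally geodesic $\mathbb H^2\times\mathbb R$.

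Let $c$ be a unit speed geodesic in $\mathbb H^2$. For $s>0$, let $t\mapsto y_t$ be the unit speed geodesic in $\mathbb H^2$ that meets $c$ orthogonally at $y_0=c(s)$.

In rank one, take $o=c(0)$, $Z_2=\frac12d^2(\cdot,c(\mathbb R))$ and $x_t=y_t$. Then $S_1^{\nabla Z_2}$ is the metric projection onto $c$, and it maps every $x_t$ to $c(s)$.

In higher rank, put $\gamma(\sigma)=(c(\sigma),\sigma)$, $o=\gamma(0)$ and

$$Z_2(x)=\min_{\sigma\in\mathbb R}\Big\{\tfrac12d^2(x,\gamma(\sigma))+\sigma^2\Big\}.$$

The minimizer $\sigma(x)$ is the zero of

$$g(\sigma,x)=2\sigma-\langle\exp^{-1}_{\gamma(\sigma)}x,\gamma'(\sigma)\rangle .$$

By (F1), $\partial_\sigma g\ge4$ and $g$ is $\sqrt2$-Lipschitz in $x$. So $\sigma(x)$ is smooth and $\frac{\sqrt2}4$-Lipschitz. Consequently $Z_2$ is smooth, and $S_1^{\nabla Z_2}(x)=\gamma(\sigma(x))$ is a $\frac12$-contraction. Lemma 1 shows that $Z_2$ is convex. For $x_t=(y_t,3s)$ we have $g(s,x_t)=0$, so $\sigma(x_t)=s$ for every $t$.

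In both cases, the $\mathbb H^2$-component of $S_\lambda^{\nabla(Z_1+Z_2)}(x_t)$ is

$$\exp_{y_t}\big(\lambda(\exp^{-1}_{y_t}c(0)+\exp^{-1}_{y_t}c(s))\big).$$

At $t=0$ the sum of the two vectors has length $s$, and its covariant derivative is $-(s\coth s+1)\dot y_0$. By (6), the derivative of the displayed point has norm

$$\Big|\cosh\lambda s-\frac{\sinh\lambda s}{s}(s\coth s+1)\Big|=\Big|\frac{\sinh((1-\lambda)s)}{\sinh s}-\frac{\sinh\lambda s}{s}\Big| .$$

For each $\lambda>0$ this tends to infinity with $s$. Since $t\mapsto x_t$ has unit speed, (ii) follows. □

In this example the two forward steps move arbitrarily far apart. If they stay a bounded distance apart, the sum is of contraction type in every rank.

**Theorem 3** *Let $\mathbb M$ be a symmetric Hadamard manifold with $\sec\ge-1$. Let $f_1,\dots,f_N:\mathbb M\to\mathbb M$ be $k$-contractions, $0\le k<1$, such that $d(f_i(x),f_j(x))\le\Delta$ for all $x,i,j$. Put*

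$$M(x)=-\sum_iw_i\exp_x^{-1}f_i(x),\qquad\Lambda=\max\{1,\Delta\}.$$

*If $0<\lambda\le\dfrac{1-k}{1250\,\Lambda}$, then $S_\lambda$ is a $\Big(1-\dfrac{(1-k)\lambda}2\Big)$-contraction on $\mathbb M$.*

*Proof* Fix a point $x$ at which all $f_i$ are differentiable, and a unit vector $v\in\mathfrak p=T_x\mathbb M$. Put

$$u_i=\exp_x^{-1}f_i(x),\qquad D_i=\operatorname{ad}u_i,\qquad D=\sum_iw_iD_i,\qquad\tau=\frac1{18\Lambda}.$$

Note that $\lambda\le\tau/34$. By (7),

$$\|e^{D_i}e^{-D_j}\|\le e^{\Lambda}\quad\text{for all } i,j, \tag{9}$$

so Lemma 3 applies. We use the functions

$$\varphi(s)=s\coth s,\qquad\chi(s)=\frac s{\sinh s},\qquad\psi(s)=\varphi(s)-s=e^{-s}\chi(s).$$

*Step 1. We compute the differential.*

Let $z_i$ be $df_i(v)$, transported back to $x$ along the geodesic, so that $|z_i|\le k$. By (6), $\nabla_vu_i=-\varphi(D_i)v+\chi(D_i)z_i$. Put $H=\sum_iw_i\varphi(D_i)$. Since $\varphi$ is even, $H$ preserves $\mathfrak p$, and $H\ge I$. By (5) and (6), $dS_\lambda(v)=J^0+J^1$ in a parallel frame, where

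$$J^0=\cosh(\lambda D)v-\frac{\sinh\lambda D}{D}Hv,\qquad J^1=\frac{\sinh\lambda D}{D}\sum_iw_i\chi(D_i)z_i .$$

*Step 2. We show that $|J^1|\le k\lambda(1+12\Lambda\lambda)$.*

From $\sinh s=2\sinh\frac s2\cosh\frac s2$ we get $e^{|s|/2}\chi(s)\le2$. As $\chi\le1$, it follows that $e^{ts}\chi(s)\le4^{|t|}$ for $|t|\le\frac12$. By Lemma 3, for $|t|\le\lambda$,

$$\|e^{tD}\chi(D_i)\|\le\|e^{tD}e^{-tD_i}\|\,\|e^{tD_i}\chi(D_i)\|\le e^{11\Lambda\lambda}\le1+12\Lambda\lambda .$$

Now use $\frac{\sinh\lambda D}{D}=\frac12\int_{-\lambda}^\lambda e^{tD}\,dt$.

*Step 3. We compare $H$ with $|D|$.*

Let $A=(D^2)^{1/2}$, restricted to $\mathfrak p$, and let $E=H-A$. We claim that, for every $h\in\mathfrak p$,

$$|e^{\tau A}Eh|^2\le\frac6{\tau^2}|h|^2\qquad\text{and}\qquad|e^{\tau A}Eh|^2\le\frac{11}\tau\langle Hh,h\rangle. \tag{10}$$

Put

$$q=(H-D)h=\sum_iw_i\psi(D_i)h .$$

The second equality is where we use that the vectors $u_i$ are averaged linearly.

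Let $y$ run through an orthonormal eigenbasis of $A$, with $Ay=sy$. Put $\hat y=(y+Dy/s)/\sqrt2$ if $s>0$, and $\hat y=y$ if $s=0$. The vectors $\hat y$ are orthonormal, and $D\hat y=s\hat y$. Since $Hh\in\mathfrak p$ and $Dh\in\mathfrak k$, the product $\langle q,\hat y\rangle$ equals $\langle Eh,y\rangle/\sqrt2$ if $s>0$, and $\langle Eh,y\rangle$ if $s=0$.

Bessel's inequality, the bound $\|e^{\tau D}e^{-\tau D_i}\|\le e^{1/2}$ of Lemma 3, and convexity of the squared norm give

$$|e^{\tau A}Eh|^2\le2|e^{\tau D}q|^2\le2e\sum_iw_i|e^{\tau D_i}\psi(D_i)h|^2 .$$

For $s\ge0$ we have $e^{\tau s}\psi(s)\le\chi(s)\le1$. For $s\le0$ we have $\psi(s)\le\min\{2\varphi(s),2|s|+1\}$. Since $\tau\le1/18$, in both cases

$$0<e^{\tau s}\psi(s)\le\min\{1/\tau,\,2\varphi(s)\}.$$

The square of this function is thus at most $1/\tau^2$, and at most $2\varphi(s)/\tau$. This proves (10).

*Step 4. We show that $|J^0|\le1-\lambda+612\Lambda\lambda^2$.*

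We have $J^0=e^{-\lambda A}v-\frac{\sinh\lambda A}{A}Ev$. Let $\beta(s)=(1-e^{-2s})/(2s)$, with $\beta(0)=1$, and put

$$p=\beta(\lambda A)v,\qquad r=v-p,\qquad Q=\langle Hp,p\rangle\ge|p|^2 .$$

Since $e^{-2\lambda A}=I-2\lambda A\beta(\lambda A)$ and $e^{-\lambda A}\frac{\sinh\lambda A}A=\lambda\beta(\lambda A)$, expansion gives

$$|J^0|^2=1-2\lambda\langle Hv,p\rangle+\Big|\frac{\sinh\lambda A}{A}Ev\Big|^2,$$

where

$$\langle Hv,p\rangle=Q+\langle Ar,p\rangle+\langle r,Ep\rangle .$$

From $e^{-2s}\le\beta(s)\le1$ we get $2s\beta(s)\ge1-\beta(s)\ge0$, and hence $2\lambda\langle Ar,p\rangle\ge|r|^2$. By (10),

$$2\lambda|\langle r,Ep\rangle|\le\frac14|r|^2+\frac{44\lambda^2}\tau Q,$$

$$\Big|\frac{\sinh\lambda A}{A}Ev\Big|^2\le\lambda^2|e^{\tau A}E(p+r)|^2\le\frac{22\lambda^2}\tau Q+\frac{12\lambda^2}{\tau^2}|r|^2 .$$

As $\lambda\le\tau/34$, these estimates combine to

$$|J^0|^2\le1-\theta|p|^2-\tfrac12|r|^2,\qquad\theta=2\lambda\Big(1-\frac{33\lambda}\tau\Big)>0 .$$

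Because $|p|+|r|\ge1$, the Cauchy–Schwarz inequality yields

$$\theta|p|^2+\tfrac12|r|^2\ge\frac\theta{1+2\theta}\ge\theta(1-4\lambda)\ge2\lambda\Big(1-\frac{34\lambda}\tau\Big).$$

Taking square roots gives $|J^0|\le1-\lambda+34\lambda^2/\tau$, which is the claim.

By Steps 2 and 4,

$$\|dS_\lambda\|\le1-(1-k)\lambda+624\Lambda\lambda^2\le1-\frac{(1-k)\lambda}2$$

almost everywhere. This proves the theorem. □

## 4 Consequences

**Corollary 1** *Let $\mathbb M$ have negatively pinched curvature and bounded $\nabla R$; for instance, let it be the universal cover of a closed negatively curved manifold. Then $\mathcal C$ is closed under addition. If $\dim\mathbb M\ge2$, no member of $\mathcal C$ is globally Lipschitz.*

*Proof* Rescale so that $\sec\le-1$. Conditions (a) and (b) of Theorem 1 are preserved by sums. For a unit vector $v\perp\mathbf n$, (F3) gives $\langle\nabla_v\mathbf n,v\rangle\ge1$. So, for large $\rho$, we have $\langle\nabla_vM,v\rangle\ge a-\|\nabla W\|\ge m\rho-C$. □

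Thus the Lipschitz condition of the Hilbert space criterion is never met here. Condition (b) takes its place.

**Corollary 2** *Let $\mathbb M$ be a symmetric Hadamard manifold.*

(i) *$\mathcal C$ is closed under addition if and only if $\mathbb M$ is flat or has rank one.*

(ii) *The class of fields that have a nonexpansive forward step for some $\lambda>0$ is closed under addition if and only if $\mathbb M$ is flat.*

*Proof* In the flat case, $I-\lambda(M_1+M_2)$ is the average of the maps $I-2\lambda M_i$, so both classes are closed. Nonflat spaces of rank one are negatively pinched and satisfy $\nabla R=0$, so Corollary 1 applies to them. Theorem 2 gives the remaining statements. □

**Corollary 3** *Let $M$ be a finite sum of members of $\mathcal C$ on a manifold as in Corollary 1, or a field as in Theorem 3. Let $F$ be monotone, with everywhere defined resolvents. Then (1) has exactly one solution $x^\star$. Suppose that $T,f:\mathbb M\to\mathbb M$ are nonexpansive, $T(x^\star)=x^\star$, and $[0,1]\ni\alpha_n\to0$. Then there is $\lambda_0>0$, depending only on $M$, such that for $0<\lambda\le\lambda_0$ the sequence (2) converges to $x^\star$ from every initial point.*

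*Proof* For small $\lambda$, the map $S_\lambda$ is a $q$-contraction with $q<1$. By (F4), so is $J^F_\lambda\circ S_\lambda$. By the definition of the resolvent, its fixed points are the solutions of (1). By (F1),

$$d(u_{n+1},x^\star)\le\big(q+\alpha_n(1-q)\big)d(u_n,x^\star)+\alpha_nd(f(x^\star),x^\star),$$

and the conclusion follows. □

*Remark 1* The results also apply to the upper level. Suppose that several contractions $f_i$ are weighted, so that the field in (3) is replaced by $\sum_iw_i\exp_x^{-1}f_i(x)$. In the settings of Corollary 1 and Theorem 3, the new problem is again (3), for the single contraction

$$f(x)=\exp_x\Big(\lambda\sum_iw_i\exp_x^{-1}f_i(x)\Big)$$

with $\lambda$ small. By Theorem 2, this reduction can fail in higher rank.

## 5 Nonsmooth optimization problem

Let $a_1,\dots,a_N\in\mathbb M$, and let $Y:\mathbb M\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. We consider the penalized Karcher mean problem

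$$\min_{x\in\mathbb M}\{Y(x)+Z(x)\},\qquad Z(x)=\frac12\sum_iw_i\,d^2(x,a_i). \tag{11}$$

The application to composite minimization in [8, Sect. 5] assumes that $\nabla Z$ satisfies (4). For (11) we can now prove this.

**Theorem 4** *Let $\mathbb M$ be a symmetric Hadamard manifold with $\sec\ge-1$, and let $\Delta=\max_{i,j}d(a_i,a_j)$. If $0<\lambda\le1/(1250\max\{1,\Delta\})$, then*

$$G(x)=J_\lambda^{\partial Y}\Big(\exp_x\big(\lambda\textstyle\sum_iw_i\exp_x^{-1}a_i\big)\Big)$$

*is a $(1-\lambda/2)$-contraction on $\mathbb M$. Its fixed point is the solution $x^\star$ of (11), and*

$$d(G^n(u_0),x^\star)\le(1-\lambda/2)^n\,d(u_0,x^\star)\quad\text{for every } u_0\in\mathbb M .$$

*For positive definite matrices $a_i$ of any size, with the affine-invariant metric, the same holds with*

$$\Delta=\frac12\max_{i,j}\log\frac{\lambda_{\max}(a_j^{-1}a_i)}{\lambda_{\min}(a_j^{-1}a_i)}. \tag{12}$$

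*Proof* Apply Theorem 3 with $f_i\equiv a_i$ and $k=0$. The proximal map $J_\lambda^{\partial Y}$ is everywhere defined and nonexpansive [4]. The fixed point of $G$ satisfies $-\nabla Z(x^\star)\in\partial Y(x^\star)$, so it is the unique minimizer of the strongly convex function $Y+Z$.

For the last statement, note that $\Delta$ and the curvature bound entered the proof of Theorem 3 only through (9). The quantity (12) is invariant under congruence, so we may take $x=I$. The group $GL_n$ acts by $g\cdot x=gxg^{\mathsf T}$, and $e^{-D_j}e^{D_i}=\operatorname{Ad}(a_j^{-1/2}a_i^{1/2})$. The norm of this operator is the ratio of the extreme singular values of $a_j^{-1/2}a_i^{1/2}$. This ratio is at most $e^\Delta$, so (9) holds. □

For $Y=0$ and matrices, $G$ is the usual gradient iteration for the Karcher mean; see [1, 7]. Neither the step nor the rate in Theorem 4 depends on $u_0$, $Y$, $N$ or the dimension, beyond the value of $\Delta$.

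## 6 A computed example

Let $c$ be a unit speed geodesic in the hyperbolic plane. Take $a_1=c(-\Delta/2)$, $a_2=c(\Delta/2)$, $w_1=w_2=\frac12$ and $Y=0$. At the point $c(s)$, $s\ge0$, we have $|\nabla Z|=s$. The eigenvalue of $\nabla^2Z$ normal to $c$ is

$$s+\omega(s),\qquad\omega(s)=\tfrac12\big(\psi(s-\Delta/2)+\psi(s+\Delta/2)\big).$$

By (6), the differential of the gradient step multiplies normal vectors by

$$j_\lambda(s)=e^{-\lambda s}-\frac{\sinh\lambda s}{s}\,\omega(s).$$

At the Karcher mean, $j_\lambda(0)=1-\lambda\varphi(\Delta/2)$. A contraction therefore requires

$$\lambda<\frac2{\varphi(\Delta/2)}\le\frac4{\max\{1,\Delta\}} .$$

So the step size in Theorem 4 is optimal up to an absolute constant.

As $s\to\infty$, the Hessian grows like $s$, and a step restricted by the reciprocal of the Hessian tends to zero. However, $\omega(s)=O(se^{-2s})$, so $j_\lambda(s)\to0$ for every fixed $0<\lambda<2$. The large part of the Hessian cancels the divergence of geodesics. Estimate (10) expresses this cancellation in arbitrary rank.

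## 7 Conclusions

On symmetric Hadamard manifolds, the contraction type assumption on the whole manifold is additive exactly in the flat and rank one cases. It is also additive under negative pinching with bounded $\nabla R$, where we have described all the fields that satisfy it. On symmetric manifolds of any rank it survives sums of contractions at bounded distance, which gives a globally contractive proximal gradient method for the Karcher mean. We have not optimized the constant $1250$. We have not decided additivity on nonsymmetric manifolds outside the hypotheses of Corollary 1.
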